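# The Optimal Scaling Law of Training Data Subset Selection for Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Data selection aims to train a model on $k$ out of $n$ examples with little loss in accuracy. We determine, up to constants, how well the best subset generalizes for $L_2$ regularized regression with Gaussian features. Let $L=k\log(en/k)$. For noiseless labels, every target, and every covariance with a doubling spectrum, the optimal error is the ridge bias at the level $\kappa$ where $\log\det(I+\Sigma/\kappa)\asymp L$. No subset does better, even with arbitrary example weights, and a one-pass algorithm attains this error with an unweighted subset. For power-law spectra, targets of smoothness $\gamma$ and noise variance $\sigma^2$, the minimax error of data-driven selection is
$$\big(k\log(en/k)\big)^{-\gamma}+(\sigma^2/n)^{\gamma/(\gamma+1)}.$$
Thus selection can remove the cost of label noise, down to the full-data rate, and can multiply the effective sample size by $\log(en/k)$. No learning algorithm can improve on this rate.

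## 1 Introduction

The test error of a learned model often decays as a power of the training set size, which makes further accuracy expensive. Subset selection promises a better trade-off by training only on well-chosen examples [1–3]. For regression, Sivasubramanian, Iyer, Ramakrishnan and De [1] proposed to choose the subset under explicit bounds on the validation error. Their guarantee concerns a penalized training objective, and it leaves open what generalization error a subset of a given size can reach.

Sorscher et al. [4] sharpened this question by predicting that good pruning can turn power-law scaling into exponential scaling. Deciding when this is possible requires a lower bound that covers all subsets, and an efficient algorithm that meets it.

### 1.1 Present work

We provide both for ridge regression with Gaussian features, a standard model in the theory of scaling laws [5–7].

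**Characterizing the best subset.** Let $B_\theta(m)$ be the benchmark of Section 2.3, which describes the error from $m$ random noiseless examples. We show that every $k$-subset has error at least $cB_\theta(CL)$, whatever the weights and the regularizer (Theorem 1). A minimax version holds for arbitrary learners and feature distributions (Theorem 2).

**An optimal selection algorithm.** Given the target, our algorithm BridgeSel finds an unweighted subset with error at most $CB_\theta(cL)$ in one pass (Theorem 3). In high dimension, an optimally selected example is therefore worth $\Theta(\log(en/k))$ random noiseless ones.

**The scaling law under label noise.** When the target must be estimated from noisy labels, we determine the minimax error as a function of the budget, the pool size and the noise level (Theorem 4).

### 1.2 Related work

The closest work is that of Ma et al. [8], in which a teacher who knows the target selects a subset of an i.i.d. sample. They prove rates for a Gaussian mean and a one-dimensional classifier, and treat regression by integer programming and experiments. The analyses in [4, 9, 10] concern rules that score examples individually, and so do not identify the best subset.

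A second line studies worst-case datasets. Regression coresets [11] have size at least the dimension $d$. Hanneke et al. [12] show that $2d$ weighted examples attain the optimal least squares loss, while fewer than $d$ give no finite ratio. Intermediate budgets are studied in [13, 14]. Kernel thinning [15] compresses kernel regression to about $\sqrt n$ points, at some cost in the rate. Our results concern budgets below $d$, where the spectrum governs the error.

We use several known ideas. One synthetic example can teach a ridge learner [16]. Rejection sampling simulates a distribution at a cost governed by relative entropy [17]. For $\Sigma=I$ our problem is essentially lossy compression with sparse regression codes, where the exponential rate is known [18]. Lemma 3 uses the spectral splitting familiar from benign overfitting [19]. The main new step is to synthesize the teaching example from real ones, so that the rest of the subset behaves like a random sample.

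## 2 Problem formulation

### 2.1 Notation

The pool consists of $n$ independent examples
$$x_i=\Sigma^{1/2}z_i,\qquad y_i=\langle z_i,\theta\rangle+\sigma\xi_i,$$
where $z_i\sim\mathcal N(0,I_d)$ and $\xi_i\sim\mathcal N(0,1)$ are independent. We take $\Sigma=\mathrm{diag}(\mu_1,\dots,\mu_d)$ with $\mu_1\ge\dots\ge\mu_d>0$. The spectrum is *doubling*: for a fixed $\beta\in(0,1]$,
$$\mu_{\min(2j,d)}\ge\beta\mu_j\quad\text{for all }j. \tag{1}$$
This includes flat spectra and all power laws.

Positive constants $c,C,k_0$, and those hidden in $\lesssim$ and $\asymp$, depend only on $\beta$ and on the exponents $\alpha,\gamma$ below. The constant $k_0$ is sufficiently large. Throughout, $k_0\le k\le n$ and $d\ge k_0k$. We write
$$L=k\log(en/k).$$
Then $k\le L\le n$, and there are at most $e^L$ subsets of size at most $k$.

### 2.2 Problem setting for data selection

A selector chooses a set $S$ with $|S|\le k$ and a regularizer $\lambda>0$. The learner computes
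$$\hat w=\arg\min_w\ \sum_{i\in S}\omega_i\,(y_i-\langle x_i,w\rangle)^2+\lambda\|w\|^2. \tag{2}$$
Our lower bounds allow any weights $\omega_i\ge0$. Our algorithm uses $\omega_i=1$ and knows $\Sigma$.

With $\hat\theta=\Sigma^{1/2}\hat w$, the excess generalization error is $\mathrm{err}=\|\hat\theta-\theta\|^2$. If $Z$ has rows $(z_i)_{i\in S}$, the unweighted fit is $\hat\theta=\Sigma Z^\top(Z\Sigma Z^\top+\lambda I)^{-1}y_S$.

### 2.3 The benchmark

For $t>0$, define $\kappa(t)>0$ and $B_\theta(t)$ by
$$\sum_j\log\Big(1+\frac{\mu_j}{\kappa(t)}\Big)=t,\qquad B_\theta(t)=\sum_j\Big(\frac{\kappa(t)}{\mu_j+\kappa(t)}\Big)^2\theta_j^2 .$$
Both are nonincreasing in $t$. For $\Sigma=I$ we have $B_\theta(t)=e^{-2t/d}\|\theta\|^2$.

In the *power-law model*, $\mu_j=j^{-\alpha}$ with $\alpha>1$, and the target lies in
$$\Theta_\gamma=\Big\{\theta:\sum_j j^\gamma\theta_j^2\le1\Big\},\qquad 0<\gamma\le2\alpha .$$

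**Lemma 1.** In the power-law model, for $1\le t\le d/2$, we have $\kappa(t)\asymp t^{-\alpha}$ and $\max_{\theta\in\Theta_\gamma}B_\theta(t)\asymp t^{-\gamma}$.

The proof is in Appendix A.

## 3 Characterization of the best achievable error

### 3.1 Ridge regression

The first bound holds for all subsets at once, so it applies even to a selector that knows $\theta$ and has unlimited time (proof in Appendix B.1).

**Theorem 1.** Let $\sigma=0$ and fix any $\theta$. With probability at least $1-e^{-L}$, every choice of $S$, $\omega$ and $\lambda$ in (2) satisfies
$$\mathrm{err}\ \ge\ c\,B_\theta(CL).$$

*Proof sketch:* The fit has the form $\Sigma Z^\top\varphi$. No subset has correlation above $O(\sqrt L)$ with a fixed direction, so a small bias requires a large $\|\varphi\|$. When the large eigenvalues dominate, a large $\varphi$ creates error in directions orthogonal to $\theta$. When the small eigenvalues dominate, a large $\varphi$ violates the optimality conditions of (2).

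### 3.2 Arbitrary learners

A *learner* is any measurable, possibly randomized, map from sets of labelled examples to predictors $f$. Its error is $\mathbb E_z(f(z)-\langle z,\theta\rangle)^2$. The next bound shows that changing the learner does not improve the power-law rate (proof in Appendix B.2).

**Theorem 2.** Let $z$ have any distribution with $\mathbb E zz^\top=I$, and let $d\ge2\lceil L\rceil$. For every learner there is $\theta\in\Theta_\gamma$ such that, with probability at least $1-e^{-L}$, every subset of size at most $k$ gives error at least $(2\lceil L\rceil)^{-\gamma}/256$.

## 4 The BridgeSel algorithm

### 4.1 Outline of BridgeSel

**One synthetic example.** Unweighted ridge regression is unchanged when $(Z,y_S)$ is multiplied on the left by an orthogonal matrix. For a unit vector $q\in\mathbb R^k$, the subset is therefore equivalent to one example $u=Z^\top q$ together with $k-1$ others. We steer $u$ towards a vector that teaches the target, and leave the others essentially random.

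**Spreading the cost.** Each selected example can carry about $\log(n/k)$ nats of information. We choose $q$ so that the information needed to steer $u$ is spread evenly over the $k$ choices.

**The iterative procedure.** The inputs are an estimate $\tilde\theta$ of the target, a level $\kappa>0$ and a tolerance $\eta>0$. Put $A=48$ and
$$N=k+\sum_j\min(1,\mu_j/\kappa),\qquad s_j=\kappa^2/\mu_j^2,\qquad F(t)=Nt+\sum_j\log(1+t/s_j).$$
Let $\ell=F(1)/k\ge1$ and $M=e^{16A^2\ell}$. Define $0=t_0<\dots<t_k=1$ by $F(t_r)=r\ell$, and set
$$q_r=\sqrt{t_r-t_{r-1}},\qquad V_r=\mathrm{diag}(t_r+s_j)_{j\le d}.$$
Finally, write $(\Sigma+\kappa I)^{-1}\tilde\theta=a\bar u$ with $a\ge0$ and $\|\bar u\|=A\sqrt N$.

> **Algorithm 1: BridgeSel**
>
> 1. Set $S=\emptyset$ and $p=0$.
> 2. For $r=k,k-1,\dots,1$:
>    - Let $P_r=\mathcal N\big(q_r(\bar u-V_r^{-1}p),\,V_{r-1}V_r^{-1}\big)$, and let $f_r$ be its density relative to $\mathcal N(0,I)$.
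>    - Read new examples $(z,y)$ until one is accepted. With $p'=p+q_r(z-q_r\bar u)$, an example is eligible if
>      - (E1) $f_r(z)\le M$,
>      - (E2) $\|V_{r-1}^{-1}p'\|^2\le8\operatorname{tr}V_{r-1}^{-1}$, and
>      - (E3) $|y-\langle z,\tilde\theta\rangle|\le\eta$.
>    - Accept an eligible example with probability $f_r(z)/M$. On acceptance, add it to $S$ and set $p=p'$.
> 3. Return $S$ and $\lambda=\langle\bar u+p,\ \kappa\bar u-\Sigma p\rangle$.

We work with exact real arithmetic. Once the grid $(t_r)$ is computed, the pass takes $O(nd)$ operations.

We run the algorithm with $\kappa=\kappa(c_1L)$, where $c_1=1/(256A^2)$. If $n<C_*k$, for a large constant $C_*$, we instead return the first $k$ examples with the regularizer of Lemma 4.

### 4.2 Generalization guarantee

**Results with a perfect estimate of the target.** The algorithm matches Theorem 1 for every individual target (proof in Appendix C.3).

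**Theorem 3.** Let $\sigma=0$ and $\tilde\theta=\theta$. With probability at least $1-e^{-k}$, BridgeSel returns $k$ examples and a regularizer $\lambda>0$ whose unweighted fit satisfies
$$\mathrm{err}\ \le\ C\,B_\theta(cL).$$

**Results with an imperfect estimate.** A *data-driven* selector knows $\Sigma,\gamma,\sigma$ and sees the pool, but does not know $\theta$. The following result is proven in Appendix C.4.

**Theorem 4.** Consider the power-law model with $0\le\sigma\le1$ and $d\ge k_0n$. Let
$$R=\big(k\log(en/k)\big)^{-\gamma}+(\sigma^2/n)^{\gamma/(\gamma+1)} .$$

(a) A polynomial-time data-driven selector returns at most $k$ unweighted examples and a regularizer such that, for every $\theta\in\Theta_\gamma$, $\mathrm{err}\le CR$ with probability at least $0.9$.

(b) For every data-driven selector, even one that uses weights, there is $\theta\in\Theta_\gamma$ for which $\mathrm{err}\ge cR$ with probability at least $1/2$.

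**Discussion on the scaling law.** Taking $n=k=m$ in Theorems 1 and 3 shows that $m\le d/k_0$ random noiseless examples give error between $cB_\theta(Cm)$ and $CB_\theta(cm)$. Hence, for $L\le cd$, the best $k$-subset performs like $\Theta(L)$ random examples.

For a flat spectrum the optimal error is $e^{-\Theta(L/d)}\|\theta\|^2$, up to constant factors. This is exponential scaling of the kind predicted in [4]. In the power-law model with $\sigma=1$, the minimax errors are as follows.

| Training set | Error |
|---|---|
| $k$ random examples | $k^{-\gamma/(\gamma+1)}$ |
| At most $k$ selected from $n$ | $(k\log(en/k))^{-\gamma}+n^{-\gamma/(\gamma+1)}$ |
| All $n$ examples | $n^{-\gamma/(\gamma+1)}$ |

Selection can thus raise the exponent from $\gamma/(\gamma+1)$ to $\gamma$, and no pool of size polynomial in $k$ can raise it further. The smallest budget that retains the full-data rate is $\Theta(n^{1/(\gamma+1)}/\log n)$.

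## 5 Conclusion

We determined the optimal generalization error of subset selection for Gaussian ridge regression, and attained it efficiently without reweighting. The upper bounds use Gaussian features, a known covariance and a regularizer returned with the subset. The constants are very large, so the results describe orders of growth rather than practical speed-ups. Sharp constants and non-Gaussian upper bounds remain open.

## References

1. D. Sivasubramanian, R. Iyer, G. Ramakrishnan, A. De. Training data subset selection for regression with controlled generalization error. ICML, 2021.
2. B. Mirzasoleiman, J. Bilmes, J. Leskovec. Coresets for data-efficient training of machine learning models. ICML, 2020.
3. K. Killamsetty, D. Sivasubramanian, G. Ramakrishnan, R. Iyer. GLISTER: Generalization based data subset selection for efficient and robust learning. AAAI, 2021.
4. B. Sorscher, R. Geirhos, S. Shekhar, S. Ganguli, A. Morcos. Beyond neural scaling laws: beating power law scaling via data pruning. NeurIPS, 2022.
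5. B. Bordelon, A. Canatar, C. Pehlevan. Spectrum dependent learning curves in kernel regression and wide neural networks. ICML, 2020.
6. H. Cui, B. Loureiro, F. Krzakala, L. Zdeborová. Generalization error rates in kernel regression: the crossover from the noiseless to noisy regime. NeurIPS, 2021.
7. L. Lin, J. Wu, S. Kakade, P. Bartlett, J. Lee. Scaling laws in linear regression: compute, parameters, and data. NeurIPS, 2024.
8. Y. Ma, R. Nowak, P. Rigollet, X. Zhang, X. Zhu. Teacher improves learning by selecting a training subset. AISTATS, 2018.
9. F. Ayed, S. Hayou. Data pruning and neural scaling laws: fundamental limitations of score-based algorithms. TMLR, 2023.
10. G. Kolossov, A. Montanari, P. Tandon. Towards a statistical theory of data selection under weak supervision. ICLR, 2024.
11. C. Boutsidis, P. Drineas, M. Magdon-Ismail. Near-optimal coresets for least-squares regression. IEEE Trans. Inf. Theory, 2013.
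12. S. Hanneke, S. Moran, A. Shlimovich, A. Yehudayoff. Data selection for ERMs. COLT, 2025.
13. G. Zhang. Exact risk ratios for weighted data selection in linear regression. arXiv:2608.28007, 2026.
14. Z. Liu, H. Wang. Weighted data selection: sharp upper-half and five-dimensional laws. arXiv:2610.00101, 2026.
15. A. Gong, K. Choi, R. Dwivedi. Supervised kernel thinning. NeurIPS, 2024.
16. J. Liu, X. Zhu. The teaching dimension of linear learners. JMLR, 2016.
17. P. Harsha, R. Jain, D. McAllester, J. Radhakrishnan. The communication complexity of correlation. IEEE Trans. Inf. Theory, 2010.
18. R. Venkataramanan, T. Sarkar, S. Tatikonda. Lossy compression via sparse linear regression: computationally efficient encoding and decoding. IEEE Trans. Inf. Theory, 2014.
19. A. Tsigler, P. Bartlett. Benign overfitting in ridge regression. JMLR, 2023.
20. B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. Ann. Statist., 2000.
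21. N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. SIAM Review, 2011.

# Appendix

## A Proofs for Section 2 and auxiliary lemmas

### A.1 Proof of Lemma 1

We have
$$\sum_j\log(1+j^{-\alpha}/\kappa)\le\int_0^\infty\log(1+x^{-\alpha}/\kappa)\,dx=C\kappa^{-1/\alpha},$$
so $\kappa(t)\lesssim t^{-\alpha}$. For $i=\lceil2t\rceil$, the sum at $\kappa=\mu_i$ is at least $i\log2\ge t$. Hence $\kappa(t)\ge\mu_i\gtrsim t^{-\alpha}$.

Since $\gamma\le2\alpha$, we have $\min(1,\kappa j^\alpha)^2\le\kappa^{\gamma/\alpha}j^\gamma$. This gives $B_\theta(t)\lesssim t^{-\gamma}$ on $\Theta_\gamma$. The target whose only nonzero coordinate is $\theta_i=i^{-\gamma/2}$ has $B_\theta(t)\ge i^{-\gamma}/4$. ∎

### A.2 Auxiliary lemmas

**Lemma 2.** Let $G$ be an $r\times d$ standard Gaussian matrix, $Q\succeq0$ and $t\ge r$. With probability at least $1-2e^{-t}$,
$$\big(\tfrac12\operatorname{tr}Q-48t\|Q\|\big)I\preceq GQG^\top\preceq\big(2\operatorname{tr}Q+48t\|Q\|\big)I .$$

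*Proof.* By [20, Lemma 1], a standard Gaussian vector $g$ satisfies
$$|g^\top Qg-\operatorname{tr}Q|\le2\sqrt{x\operatorname{tr}Q^2}+2x\|Q\|$$
except with probability $2e^{-x}$. Apply this with $x=4t$ on a $1/4$-net of the unit sphere of $\mathbb R^r$ with at most $9^r$ points. Passing from the net to the sphere costs a factor of two, so
$$\|GQG^\top-(\operatorname{tr}Q)I\|\le8\sqrt{t\|Q\|\operatorname{tr}Q}+16t\|Q\|\le\tfrac12\operatorname{tr}Q+48t\|Q\|.\qquad∎$$

Let $h=\lfloor k/4\rfloor$. For a positive definite $\Gamma$ with eigenvalues $\mu'_1\ge\dots\ge\mu'_d$, put
$$\rho(\Gamma)=k\mu'_{h+1}+\sum_{j>h}\mu'_j .$$

**Lemma 3.** Suppose $\mu_{j+1}\le\mu'_j\le\mu_j$ for $j<d$. Let $G$ be standard Gaussian with $r\in\{k-1,k\}$ rows. With probability at least $1-5e^{-5k}$:

(i) $k\|v\|^2\le C\big(\|Gv\|^2+\rho(\Gamma)\,v^\top\Gamma^{-1}v\big)$ for all $v$;

(ii) $\|\Gamma G^\top(G\Gamma G^\top+\lambda I)^{-1}\|\le C/\sqrt k$ for all $\lambda>0$.

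*Proof.* Work in an eigenbasis of $\Gamma$. Subscripts 1 and 2 denote the first $h$ coordinates and the remaining ones. By [21, Proposition 10.4], for $x\ge1$,
$$\Pr\Big[\sigma_{\min}(G_1)\le\frac{r-h+1}{e\,x\sqrt r}\Big]\le x^{-(r-h+1)} .$$
Taking $x=e^7$ gives $\sigma_{\min}(G_1)\ge c\sqrt k$ except with probability $e^{-5k}$. Lemma 2 with $t=5k$ gives $\|G_2\Gamma_2G_2^\top\|\le C\rho(\Gamma)$. Therefore both $k\|v_2\|^2$ and $\|G_2v_2\|^2$ are at most $C\rho(\Gamma)v^\top\Gamma^{-1}v$. Since $c\sqrt k\|v_1\|\le\|Gv\|+\|G_2v_2\|$, part (i) follows.

For (ii), let $J=960k$ and $Q=\mathrm{diag}(\min(\mu'_j,\mu'_J))\preceq\Gamma$. Then $\operatorname{tr}Q\ge J\|Q\|$, so Lemma 2 with $t=5k$ gives
$$K:=G\Gamma G^\top\succeq\tfrac14(\operatorname{tr}Q)I.$$
By (1), $\mu'_J\ge\mu_{J+1}\ge c\mu'_{h+1}$. Hence $\operatorname{tr}Q\ge c\rho(\Gamma)$. For $v=\Gamma G^\top(K+\lambda I)^{-1}\delta$, we have $\|Gv\|\le\|\delta\|$ and $v^\top\Gamma^{-1}v\le\|K^{-1}\|\,\|\delta\|^2$. Now apply (i). ∎

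**Lemma 4.** Train on the first $k$ examples with $\lambda=\rho(\Sigma)$. With probability at least $1-e^{-k}$, we have $\mathrm{err}\le C(B_\theta(k/8)+\sigma^2)$.

*Proof.* Let $\kappa=\kappa(k/8)$. Since $(h+1)\log2>k/8$, we have $\mu_{h+1}<\kappa$. The inequality $x\log2\le\log(1+x)$ on $[0,1]$ then gives $\rho(\Sigma)\le2k\kappa$.

Let $W=\Sigma Z^\top(Z\Sigma Z^\top+\lambda I)^{-1}$ and $v=(\Sigma+\kappa I)^{-1}\theta$. By the Woodbury identity,
$$\theta-\hat\theta=(\Sigma^{-1}+Z^\top Z/\lambda)^{-1}v+\kappa(I-WZ)v-\sigma W\xi .$$
By Lemma 3(i), the first matrix has norm at most $C\rho(\Sigma)/k\le C\kappa$. By Lemma 3(ii), $\|W\|\le C/\sqrt k$. By Lemma 2 with $t=5k$, $\|Zv\|\le C\sqrt k\|v\|$ and $\|\xi\|\le C\sqrt k$. The claim follows because $\kappa^2\|v\|^2=B_\theta(k/8)$. ∎

## B Proofs of the results in Section 3

### B.1 Proof of Theorem 1

Assume $\theta\ne0$. Since zero weights are allowed, it suffices to consider $|S|=k$. We fix $S$ and prove the bound for all $\omega,\lambda$, except with probability $8e^{-3L}$. A union bound over $S$ then finishes the proof. Every use of Lemma 2 below takes $t=3L$.

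Let $C_1=28+8\log(1/\beta)$, and let $C_2$ be sufficiently large in terms of $C_1$. Put
$$\kappa=\kappa(C_2L),\qquad b=\kappa(\Sigma+\kappa I)^{-1}\theta,\qquad D=\Sigma(\Sigma+\kappa I)^{-1}.$$
Then $\|b\|^2=B_\theta(C_2L)$. Write $\varepsilon=\theta-\hat\theta$. The optimality conditions of (2) give
$$\hat\theta=\Sigma u,\qquad u=Z^\top\varphi,\qquad \lambda\varphi_i=\omega_i\langle z_i,\varepsilon\rangle.$$
In particular, $\langle u,\varepsilon\rangle\ge0$.

We have $b=\kappa(\Sigma+\kappa I)^{-1}\varepsilon+\kappa Du$, and Lemma 2 gives $\|ZDb\|\le13\sqrt L\|b\|$. Taking the inner product with $b$ yields
$$\|b\|\le\|\varepsilon\|+13\,\kappa\sqrt L\,\|\varphi\|. \tag{3}$$
It remains to bound $\varphi$. Let $\iota_j=\log(1+\mu_j^2/\kappa^2)$.

**Case 1: $\sum_j\iota_j\ge C_1L$.** By (1), $\mu_j\le\beta^{-\lceil\log_2(2k/j)\rceil}\mu_{2k}$ for $j\le k$, and $\sum_{j\le k}\lceil\log_2(2k/j)\rceil\le4k$. Thus
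$$\sum_{j\le k}\iota_j\le k\iota_{2k}+8k\log(1/\beta)\le\sum_{j>k}\iota_j+8L\log(1/\beta).$$
It follows that $\sum_{j>k}\iota_j\ge14L$.

Let $\Pi$ be the orthogonal projection onto $\theta^\perp$ and let $Y=\Pi\Sigma Z^\top$. Then $\Pi\varepsilon=-Y\varphi$. Let $X$ be the distance from the first column of $Y$ to the span of the others.

Conditionally on the other columns, $X=\|\Pi'\Sigma z\|$, where $z$ is standard Gaussian and $\Pi'$ is a projection of corank at most $k$. By interlacing, the $j$th eigenvalue of $\Sigma\Pi'\Sigma$ is at least $\mu_{j+k}^2$. Hence
$$\mathbb E e^{-X^2/(2\kappa^2)}\le\prod_{j>k}(1+\mu_j^2/\kappa^2)^{-1/2}\le e^{-7L}.$$
Markov's inequality gives $\Pr[X\le2\kappa\sqrt L]\le e^{-5L}$.

Now let $O$ be an independent Haar orthogonal matrix, so that $YO$ has the law of $Y$. Suppose $\|Yv\|\le\kappa\sqrt L$ for a unit vector $v$. The first coordinate of $O^\top v$ is at least $1/2$ with probability at least $3^{-k}$, because the sphere has a $1$-net of size at most $3^k$. When this happens, the first column of $YO$ is within $2\kappa\sqrt L$ of the span of the others. Therefore
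$$\Pr\big[\sigma_{\min}(Y)\le\kappa\sqrt L\big]\le3^ke^{-5L}\le e^{-3L}.$$
Outside this event, $\kappa\sqrt L\|\varphi\|\le\|\varepsilon\|$, and (3) gives $\|b\|\le14\|\varepsilon\|$.

This case uses only the representation $\hat\theta=\Sigma Z^\top\varphi$. It therefore also applies to noisy labels.

**Case 2: $\sum_j\iota_j<C_1L$.** Let $H=\{j:\mu_j\ge\kappa\}$ and let $T$ be its complement. Then $|H|\le2C_1L$ and $\sum_{j\in H}\log(1+\mu_j/\kappa)\le C_1L$. Consequently $\operatorname{tr}\Sigma_T\ge(C_2-C_1)\kappa L$. Also $\|\theta_T\|\le2\|b\|$.

For large $C_2$, three applications of Lemma 2 give, simultaneously for all $\varphi$,
$$\|u_H\|\le C_3\sqrt L\|\varphi\|,\qquad |\langle u_T,\theta_T\rangle|\le26\sqrt L\|b\|\|\varphi\|,\qquad u_T^\top\Sigma_Tu_T\ge\tfrac14C_2\kappa L\|\varphi\|^2 .$$
Here $C_3$ depends only on $C_1$. Substituting in
$$0\le\langle u,\varepsilon\rangle=\langle u_H,\varepsilon_H\rangle+\langle u_T,\theta_T\rangle-u_T^\top\Sigma_Tu_T$$
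gives $\kappa\sqrt L\|\varphi\|\le(4/C_2)(C_3\|\varepsilon\|+26\|b\|)$. For large $C_2$, (3) becomes $\|b\|\le2\|\varepsilon\|+\|b\|/2$. Hence $\|b\|\le4\|\varepsilon\|$. ∎

### B.2 Proof of Theorem 2

Projecting a predictor onto linear functions of $z$ does not increase its error. We may therefore assume that the learner outputs a vector.

Let $m=2\lceil L\rceil\ge2k$ and $\varrho=m^{-\gamma/2}$. Draw $\theta$ uniformly from the ball of radius $\varrho$ in the first $m$ coordinates, which lies in $\Theta_\gamma$. Condition on the features, the noise and the learner's randomness.

For a fixed $S$, the output depends on $\theta$ only through its projection onto some $k$-dimensional subspace of $\mathbb R^m$. Let $v_j$ be the volume of the unit ball in $\mathbb R^j$. By Fubini's theorem, the targets estimated within distance $\varrho/16$ have volume at most
$$v_k\varrho^k\cdot v_{m-k}(\varrho/16)^{m-k}.$$
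A product of two unit balls lies in a ball of radius $\sqrt2$, so $v_kv_{m-k}\le2^{m/2}v_m$. These targets thus have probability at most $8^{-m/2}\le e^{-2L}$.

A union bound over $S$ gives probability at most $e^{-L}$ on average over $\theta$, and hence for some $\theta$. ∎

## C Proofs of the results in Section 4

### C.1 The law of the selected examples

Let $P$ be the *ideal law* of $(z_k,\dots,z_1)$. Under it, each $z_r$ is drawn exactly from $P_r$, and $p$ is updated as in Algorithm 1. Let $p_r$ be the value of $p$ before step $r$, and let $p_0$ be its final value. Fix an orthogonal matrix $O$ with first row $(q_r)$.

**Lemma 5.** Under $P$, the first row of $OZ$ is $u=\bar u+p_0$, where
$$p_0\sim\mathcal N\Big(0,\ \mathrm{diag}\Big(\frac{\kappa^2}{\kappa^2+\mu_j^2}\Big)\Big).$$
The remaining rows form a standard Gaussian matrix $G$ independent of $u$.

*Proof.* Put $\zeta_r=z_r-q_r\bar u$ and $\psi_r=V_r^{-1}p_r$. Since $V_r-V_{r-1}=q_r^2I$, there are independent standard Gaussian vectors $g_r$ with
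$$\zeta_r=-q_r\psi_r+(V_{r-1}V_r^{-1})^{1/2}g_r,\qquad \psi_{r-1}=\psi_r+q_r(V_rV_{r-1})^{-1/2}g_r. \tag{4}$$
Expanding the squares, the cross terms cancel, and
$$\|\zeta_r\|^2+\psi_{r-1}^\top V_{r-1}\psi_{r-1}=\|g_r\|^2+\psi_r^\top V_r\psi_r .$$
Sum over $r$ and use $\psi_k=0$. The density of $(\zeta_r)$ is then proportional to
$$\exp\Big(-\tfrac12\sum_r\|\zeta_r\|^2-\tfrac12p_0^\top V_0^{-1}p_0\Big),\qquad p_0=\sum_rq_r\zeta_r .$$
After rotation by $O$ this density factors. The $j$th coordinate of $p_0$ has precision $1+1/s_j$, and all other coordinates have precision 1. ∎

**Lemma 6.** Fix $\tilde\theta$ and put $\Delta=\theta-\tilde\theta$. Suppose that Algorithm 1 receives $n'$ fresh examples, and that
$$24A^2\ell\|\Delta\|^2\le\max(\eta,\sigma)^2,\qquad n'\ge576\,kM\max(1,\sigma/\eta). \tag{5}$$
Then it finishes with probability at least $1-e^{-3k}$. If the stream is extended indefinitely, the law of the selected features has density at most $24^k$ relative to $P$.

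*Proof.* Fix step $r$ and the history. We have $\|\psi_r\|^2\le8\operatorname{tr}V_r^{-1}$, either by (E2) at the previous step or because $\psi_k=0$. We examine the three conditions for $z\sim P_r$.

*Condition (E1).* The function $F$ is concave and $F'(t_r)=N+\operatorname{tr}V_r^{-1}$. The mean of $P_r$ therefore has squared norm at most
$$2q_r^2(A^2N+8\operatorname{tr}V_r^{-1})\le2A^2q_r^2F'(t_r)\le2A^2\ell. \tag{6}$$
Its covariance is at most $I$, and $\log\det(V_rV_{r-1}^{-1})\le\ell$. Hence
$$\mathbb E\log f_r=\mathrm{KL}(P_r\,\|\,\mathcal N(0,I))\le(A^2+\tfrac12)\ell.$$
The negative part of $\log f_r$ has mean at most $1/e$, because $x\log(1/x)\le1/e$. So the positive part has mean at most $2A^2\ell$. By Markov's inequality, (E1) fails with probability at most $1/8$.

*Condition (E2).* By (4), $\chi=\psi_{r-1}-\psi_r$ is centered Gaussian with covariance $V_{r-1}^{-1}-V_r^{-1}$. Condition (E2) holds whenever $\langle\psi_r,\chi\rangle\le0$ and $\|\chi\|^2\le8\mathbb E\|\chi\|^2$. By symmetry and Markov's inequality, this has probability at least $3/8$.

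*Condition (E3).* Given $z$, this holds with probability $\pi(\langle z,\Delta\rangle)$, where $\pi(x)=\Pr[|x+\sigma\xi|\le\eta]$. We have $\pi(x)\le\pi(0)$ and $\pi(0)\ge\frac13\min(1,\eta/\sigma)$.

Moreover, $\pi(x)\ge\pi(0)/3$ whenever $|x|\le\max(\eta,\sigma)$. For $\sigma\ge\eta$, this follows from $\pi(x)\ge e^{-x^2/(2\sigma^2)}\pi(0)$. For $\sigma<\eta$, it follows from $\pi(x)\ge\Pr[0\le\xi\le1]>1/3$. By (6), $\mathbb E\langle z,\Delta\rangle^2\le3A^2\ell\|\Delta\|^2$. By (5), we then have $|\langle z,\Delta\rangle|\le\max(\eta,\sigma)$ with probability at least $7/8$.

Combining the three estimates,
$$\nu:=\mathbb E_{P_r}\big[\mathbf 1_{\text{(E1),(E2)}}\,\pi(\langle z,\Delta\rangle)\big]\ge\Big(\frac38-\frac18-\frac18\Big)\frac{\pi(0)}3=\frac{\pi(0)}{24}.$$
The accepted feature vector has density $\mathbf 1_{\text{(E1),(E2)}}\pi/\nu\le24$ relative to $P_r$. Multiplying over the $k$ steps proves the density bound.

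Given any history, a fresh example is accepted with probability $\nu/M\ge8k/n'$. A binomial Chernoff bound shows that the algorithm finishes with probability at least $1-e^{-3k}$. ∎

### C.2 The error of the trained model

**Proposition 7.** Under (5), with probability at least $1-e^{-k}$, the algorithm finishes, $\lambda\ge\kappa N$, and
$$\|\hat\theta-\tilde\theta\|\le C\|\kappa(\Sigma+\kappa I)^{-1}\tilde\theta\|+C\,\frac{\|\delta\|}{\sqrt k}\sqrt{1+\frac{\rho(\Sigma)}{\kappa N}} .$$
Here $\delta=y_S-Z\tilde\theta$ satisfies $\|\delta\|\le\eta\sqrt k$.

*Proof.* The bound on $\delta$ is (E3). We find an event for $Z$, of $P$-probability at least $1-18e^{-5k}$, on which the other inequalities hold for every $\delta$. By Lemma 6, the actual failure probability is then at most $18\cdot24^ke^{-5k}+e^{-3k}\le e^{-k}$.

*Step 1: the synthetic example.* The variances $v_j=\kappa^2/(\kappa^2+\mu_j^2)$ of $p_0$ satisfy
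$$v_j\le1,\qquad \mu_jv_j\le\kappa\min(1,\mu_j/\kappa),\qquad \mu_j^2v_j\le\kappa^2\min(1,\mu_j/\kappa).$$
Apply Lemma 2 with one row and $t=5N\ge5k$. Except with probability $6e^{-5k}$,
$$\|\Sigma p_0\|\le16\kappa\sqrt N,\qquad p_0^\top\Sigma p_0\le256\kappa N,\qquad |\langle p_0,\bar u\rangle|\le16\sqrt N\|\bar u\|.$$
Hence the returned regularizer satisfies $\lambda\ge\kappa N(A^2-32A-256)\ge\kappa N$.

Define $\varepsilon=\tilde\theta-a\Sigma u=a(\kappa\bar u-\Sigma p_0)$. Then
$$\|\varepsilon\|\le\tfrac43a\kappa\|\bar u\|=\tfrac43\|\kappa(\Sigma+\kappa I)^{-1}\tilde\theta\|,\qquad \langle u,\varepsilon\rangle=a\lambda .$$
The second identity says that $a\Sigma u$ minimizes $\langle u,\vartheta-\tilde\theta\rangle^2+\lambda\vartheta^\top\Sigma^{-1}\vartheta$ over $\vartheta$.

*Step 2: the remaining examples.* First train on the labels $Z\tilde\theta$. After rotation by $O$, the objective equals, up to an additive constant,
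$$\|G(\vartheta-\tilde\theta)\|^2+\lambda(\vartheta-a\Sigma u)^\top\Gamma^{-1}(\vartheta-a\Sigma u),\qquad \Gamma^{-1}=\Sigma^{-1}+uu^\top/\lambda .$$
Its minimizer is $a\Sigma u+\Gamma G^\top(G\Gamma G^\top+\lambda I)^{-1}G\varepsilon$.

The eigenvalues of $\Gamma$ interlace those of $\Sigma$, and $G$ is independent of $(\Gamma,\varepsilon)$ by Lemma 5. Except with probability $7e^{-5k}$, Lemma 3(ii) holds and Lemma 2 gives $\|G\varepsilon\|\le C\sqrt k\|\varepsilon\|$. The minimizer is then within $C\|\varepsilon\|$ of $\tilde\theta$.

*Step 3: the true labels.* By linearity, using the true labels adds the ridge fit $v$ of $\delta$. Its normal equations give
$$\|Zv\|^2+\lambda v^\top\Sigma^{-1}v=\langle Zv,\delta\rangle\le\|\delta\|^2.$$
Except with probability $5e^{-5k}$, Lemma 3(i) holds for $G$ and $\Sigma$. Since $\|Gv\|\le\|Zv\|$, it gives $k\|v\|^2\le C(1+\rho(\Sigma)/\lambda)\|\delta\|^2$. ∎

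### C.3 Proof of Theorem 3

Let $\tau=L/k=\log(en/k)$. We use $\min(1,x)\le2\log(1+x)$ and $\log(1+x^2)\le2\log(1+x)$. At $\kappa=\kappa(c_1L)$ these give $F(1)\le k+4c_1L$. Therefore
$$\ell\le1+4c_1\tau,\qquad M\le e^{16A^2}(en/k)^{1/4}. \tag{7}$$

If $n\ge C_*k$, then (5) holds with $n'=n$ and any $\eta>0$, because $\Delta=0$ and $\sigma=0$. Also $\delta=0$. Proposition 7 gives $\mathrm{err}\le CB_\theta(c_1L)$.

If $n<C_*k$, then $k/8\ge cL$, and Lemma 4 applies. ∎

### C.4 Proof of Theorem 4

Let $m_*=(n/\sigma^2)^{1/(\gamma+1)}$, with $m_*=\infty$ when $\sigma=0$. Then $R=L^{-\gamma}+m_*^{-\gamma}$.

**Part (a).** *Reducing the budget.* If $L>m_*$, replace $k$ by the largest budget whose $L$ is at most $m_*$. As $k$ grows by one, $L$ increases and at most doubles. The new value of $L$ is therefore at least $m_*/2\ge n^{1/(\gamma+1)}/2$. For large $k_0$, the new budget is still large enough for all preceding lemmas.

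We may thus assume that $L\le m_*$, which is equivalent to
$$\sigma^2\le nL^{-\gamma-1}. \tag{8}$$
It suffices to obtain $\mathrm{err}\lesssim L^{-\gamma}$. If $n<C_*k$, this follows from Lemma 1, Lemma 4 and (8). Assume from now on that $n\ge C_*k$.

*Estimating the target.* Let $n_1=\lfloor n/2\rfloor$ and $m=\min(\lceil m_*\rceil,\lfloor n/8\rfloor)$. Let $\tilde\theta$ be the least squares fit on the first $n_1$ examples, using only the first $m$ coordinates.

The omitted coordinates act as independent Gaussian noise of variance $T=\sum_{j>m}\theta_j^2\le m^{-\gamma}$. The formula for the mean of an inverse Wishart matrix gives
$$\mathbb E\|\Delta\|^2=T+(\sigma^2+T)\frac{m}{n_1-m-1}.$$
By Markov's inequality, with probability at least $0.99$,
$$\|\Delta\|^2\lesssim m_*^{-\gamma}+n^{-\gamma}\lesssim L^{-\gamma}. \tag{9}$$

*Selecting the subset.* Condition on a $\tilde\theta$ satisfying (9). Run Algorithm 1 on the remaining examples with $\eta^2=L^{-\gamma}\tau^{1-\alpha}$, where $\tau=\log(en/k)$. We verify the two conditions in (5).

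For the first condition, (9) gives two cases:

- If $m_*\ge\sqrt{nk}$, then $\|\Delta\|^2\lesssim(nk)^{-\gamma/2}=\eta^2\tau^{\gamma+\alpha-1}(k/n)^{\gamma/2}$.
- If $m_*<\sqrt{nk}$, then $\|\Delta\|^2\lesssim m_*^{-\gamma}=\sigma^2m_*/n\le\sigma^2\sqrt{k/n}$.

Since $\ell\lesssim\tau$, the first condition holds for large $C_*$.

For the second condition, (8) gives $\sigma/\eta\le\sqrt{n/k}\;\tau^{(\alpha-1)/2}$. By (7), the required number of examples is $O(k(n/k)^{3/4}\tau^{(\alpha-1)/2})$. This is at most $n/2$ for large $C_*$.

*Bounding the error.* We have $\rho(\Sigma)\lesssim k^{1-\alpha}$. By Lemma 1,
$$\kappa N\ge\sum_{j\le L}\min(\kappa,\mu_j)\gtrsim L^{1-\alpha}.$$
Hence $\rho(\Sigma)/(\kappa N)\lesssim\tau^{\alpha-1}$. Proposition 7, Lemma 1 and (9) now give
$$\|\hat\theta-\theta\|\lesssim\|\Delta\|+\sqrt{B_\theta(c_1L)}+\eta\,\tau^{(\alpha-1)/2}\lesssim L^{-\gamma/2}.$$
The total failure probability is at most $0.01+e^{-k}\le0.1$.

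**Part (b).** Suppose first that $L\le m_*$, so that $R\le2L^{-\gamma}$. By Lemma 1, at least $cC_2L$ eigenvalues are as large as $\kappa(C_2L)$, with $c$ independent of $C_2$. For large $C_2$, the proof of Theorem 1 is therefore in Case 1, which allows noisy labels. Choose $\theta\in\Theta_\gamma$ to maximize $B_\theta(C_2L)$. Then $\mathrm{err}\gtrsim L^{-\gamma}$ with probability at least $1-e^{-L}$.

Suppose now that $m_*<L$, so that $R\le2m_*^{-\gamma}$. Here the classical Fano argument applies to every estimator that uses the whole pool. Let $m=\lfloor m_*\rfloor$, which is large when $k_0$ is, and let $\varrho=m^{-\gamma/2}/10$.

The ball of radius $\varrho$ in the first $m$ coordinates lies in $\Theta_\gamma$. It contains $2^m$ points at pairwise distance at least $\varrho/2$. The relative entropy between the laws of the pool under any two of them is at most $2n\varrho^2/\sigma^2\le m/10$. By Fano's inequality, for one of these targets, $\|\hat\theta-\theta\|\ge\varrho/4$ with probability at least $1/2$. On that event, $\mathrm{err}\gtrsim m_*^{-\gamma}\gtrsim R$. ∎
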